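\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,framed}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{fact}[lemma]{Fact}
\newcommand{\eps}{\epsilon}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\dep}{\mathrm{dep}}
\newcommand{\LL}{\mathsf{L}}
\newcommand{\NC}{\mathsf{NC}^1}

\begin{document}
\title{A Tight Lower Bound on Graph Connectivity\\ in MapReduce with Low-Degree Routing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
MapReduce algorithms with memory $n^{1-\eps}$ per machine are conjectured to need $\Omega(\log n)$ rounds to tell one cycle on $n$ vertices from two cycles on $n/2$ vertices. A proof for all algorithms would separate $\LL$ from $\NC$. Im and Moseley proved the bound for algorithms that store only paths, route each path by looking at that path alone, and must assemble half of the graph on one machine before they answer.

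We prove the bound for a much larger, though still restricted, class. A machine may compute any function of a set of individually selected paths. Routing decisions and the final answer may then be polynomials of degree $\Delta$, over any field, in the values computed on all machines. With $M$ machines, such algorithms need $\Omega\big(\log n/\log(\Delta(2+\log_n M))\big)$ rounds, and this is tight for $\Delta\ge2$. For constant degree and polynomially many machines the bound is $\Omega(\log n)$. We also consider polynomially many path-merging machines directed by circuits. For $\mathsf{AC}^0[p]$ circuits, with $p$ prime, we prove that $\Omega(\log n/\log\log n)$ rounds are needed. For circuits of logarithmic depth, with machines that only merge and report paths, $o(\log n)$ rounds suffice if and only if $\LL$ has circuits of depth $o(\log^2 n)$.
\end{abstract}

\section{Introduction}

In the MapReduce model \cite{KSV}, the input is spread over many machines, which alternate between local computation and communication. The cost of an algorithm is its number of rounds. Sparse graphs are the difficult case. If a graph has $n$ vertices and each machine has memory $s=n^{1-\eps}$, then no machine can hold even the vertex set. Connectivity can be decided in $O(\log n)$ rounds. Nothing asymptotically faster is known, even if the graph is promised to be one cycle or two cycles of equal length. We call this the \emph{cycle problem}. The conjecture that it needs $\Omega(\log n)$ rounds with polynomially many machines underlies many conditional lower bounds \cite{GKU,NS}.

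The natural way to beat $\log n$ rounds is to merge many paths at once. A machine that received $s$ consecutive paths could join them in one round, and a constant number of such rounds would solve the problem. The difficulty lies in deciding which paths to send to the same machine. This paper studies how much computation that decision takes.

\medskip\noindent\textbf{Previous Work:}
Roughgarden, Vassilvitskii and Wang \cite{RVW} used polynomial degree to show that unrestricted algorithms need $\Omega(\log_s n)$ rounds for connectivity. Charikar, Ma and Tan \cite{CMT} extended this to the cycle problem. These bounds are constant when $s=n^{1-\eps}$. Since $\NC$ can be simulated in $O(1)$ rounds \cite{RVW}, a super-constant bound for all algorithms would show that $\LL\not\subseteq\NC$. Nanongkai and Scquizzato \cite{NS} develop this connection with logarithmic space further.

Logarithmic bounds are known for restricted algorithms. Beame, Koutris and Suciu \cite{BKS} treat tuple-based algorithms for path queries and component labeling, and Jacob, Lieber and Sitchinava \cite{JLS} treat a game related to list ranking. The closest work is that of Im and Moseley \cite{IM}. They prove an $\Omega(\log n)$ bound for the cycle problem with $n^{1-\eps}$ machines under four restrictions:
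\begin{enumerate}\setlength{\itemsep}{0pt}
\item Machines store only paths, at one unit of memory per path.
\item Two paths are combined only if they overlap or touch.
\item The destinations of a path depend only on the path, its history, the round and the machine.
\item The algorithm may answer only after some machine holds a path with $n/2$ vertices.
\end{enumerate}
In particular, two distant parts of the graph never influence each other in these algorithms.

\medskip\noindent\textbf{Results:}
We study \emph{degree-$\Delta$ algorithms}, which are defined in Section~\ref{sec:model}. Whenever some machine assembles a path, all paths of comparable length become known for free. A machine may collect known paths by any rule that looks at one path at a time, and may publish an arbitrary function of the whole collection. The algorithm then decides what each machine should try to merge. Each of these decisions, and the final answer, is a polynomial of degree at most $\Delta$ in the indicators of the known paths and in all values published or computed so far. Thus a decision can depend on the entire graph, for instance through a linear sketch. The algorithms of \cite{IM} have degree $1$.

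\begin{theorem}\label{thm:main}
Fix $0<\eps<1$. Over any field, every randomized degree-$\Delta$ algorithm that solves the cycle problem with $M$ machines of memory $n^{1-\eps}$ takes
\[
\Omega\left(\frac{\log n}{\log\big(\Delta(2+\log_n M)\big)}\right)
\]
rounds. In particular, it takes $\Omega(\log n)$ rounds if $\Delta=O(1)$ and $M=n^{O(1)}$. For $\Delta\ge2$, there is such an algorithm with $O\big(1+\log n/\log(\Delta(2+\log_n M))\big)$ rounds.
\end{theorem}

The algorithm only has to output one bit, and this is a real change from restriction 4. If the cycles are oriented, the instance is a permutation, whose sign tells one cycle from two. The parity of the number of inversions is a quadratic polynomial over $\F_2$. So a degree-$2$ algorithm solves the oriented problem in one round, although by Lemma~\ref{lem:main} it cannot assemble a long path quickly. Theorem~\ref{thm:main} concerns the usual, unoriented problem.

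Our other two results concern \emph{circuit-routed algorithms}, which are defined in Section~\ref{sec:circuits}. Here polynomially many machines each receive $n^{1-\eps}$ paths, merge them, and write a report on every merged path. A circuit with shared memory reads all the reports and chooses the next routing.

\begin{corollary}\label{cor:ac}
Fix a prime $p$. Suppose that the routing circuits have constant depth and polynomial size, and consist of unbounded fan-in AND, OR and $\mathrm{MOD}_p$ gates and arbitrary gates of polylogarithmic fan-in. Then randomized circuit-routed algorithms need $\Omega(\log n/\log\log n)$ rounds for the cycle problem, even if a report is an arbitrary function of its path. Any asymptotically larger bound for this class would imply $\LL\not\subseteq\NC$.
\end{corollary}

Routing circuits of logarithmic depth can also sort and compute prefix sums. For them the conjecture is equivalent to a classical question about circuit depth.

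\begin{theorem}\label{thm:nc}
Consider randomized circuit-routed algorithms whose routing circuits have fan-in two and depth $O(\log n)$, and whose reports only list the merged paths. Such an algorithm can solve the cycle problem in $o(\log n)$ rounds if and only if every language in $\LL$ has fan-in two circuits of depth $o(\log^2 n)$. The circuits on both sides are non-uniform and have no size bound.
\end{theorem}

These results do not settle the conjecture for unrestricted algorithms.

\medskip\noindent\textbf{Overview of our Analysis:}
As in \cite{IM}, we bound the factor by which the longest assembled path grows in a round. Their proof uses the fact that the fate of a path depends only on its neighborhood, which is false in our setting. We show instead that routing of total degree $d$ in the edges of the graph assembles only paths of length $O(d)$, when the number of machines is polynomial.

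Suppose that a machine receives a long stretch of the cycle. We hide several instances of pointer chasing in this stretch, and place the wrong answers to these instances at random positions elsewhere. The machine receives few vertices, so it probably receives none of the wrong answers. Its routing decisions therefore solve all the instances at once. The hidden instances touch so few of the paths collected by any one machine that the published values also have low degree on them.

This works only with inverse polynomial probability, since we must guess the machine and the stretch. Our main tool is therefore a direct product bound, the Pointer Chasing Lemma (Lemma~\ref{lem:pc}). It says that polynomials of degree less than $k$ follow $k$ pointers with polynomially small probability, and that this probability multiplies over independent instances. The linear dependence on $k$ is essential. The familiar degree bound of $\sqrt k$, which comes from modular counting \cite{Smo}, would allow the path length to square in each round and would yield only $\Omega(\log\log n)$ rounds.

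The lemma is proved by a dimension argument in the style of Smolensky \cite{Smo}. Isolating one top monomial of a shifted path polynomial is similar to arguments for iterated matrix multiplication \cite{KS}. Restrictions that leave only a few paths undetermined were used against constant-depth circuits by Beame, Impagliazzo and Pitassi \cite{BIP}, and recently by Datta \cite{Dat}.

\section{Preliminaries}

Throughout, $0<\eps<1$ is fixed, $s=n^{1-\eps}$, and $n$ is even and sufficiently large. We write $[n]=\{1,\dots,n\}$, and also write $[A]$ for the indicator of a statement $A$.

An \emph{instance} is a graph $G$ on $[n]$ of one of two \emph{types}: one cycle of length $n$, or two cycles of length $n/2$. In an \emph{oriented} instance the edges of each cycle are directed consistently, and paths are directed paths. Instances are unoriented unless we say otherwise. A random instance of a given type is $\lambda(G_0)$. Here $G_0$ is a fixed graph of that type on $n$ \emph{positions}, and the \emph{labeling} $\lambda$ is a uniformly random bijection from the positions to $[n]$.

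The \emph{length} of a path is its number of edges. For a path $P$ in the complete graph on $[n]$, let $x_P=[P\subseteq G]$. An \emph{$h$-window} is a path of length $h$ in $G$. For even $h<n/2$, exactly one $h$-window is centered at each vertex.

A randomized algorithm is a distribution over deterministic ones. It \emph{solves} the cycle problem if it is correct with probability at least $1/2+\beta$ on every instance, for some constant $\beta>0$. The correct answer is $1$ for one cycle and $0$ for two.

\begin{fact}[\cite{Raz,ABFR}]\label{fact:or}
Let $N\ge2$ and $0<\delta\le1/2$. Over any field there is a random polynomial of degree $O(\log N\log(1/\delta))$ that, at each point of $\{0,1\}^N$, equals the OR of its arguments with probability at least $1-\delta$. The same holds for AND.
\end{fact}

The multilinear polynomial for majority takes the value $c\in\{0,1\}$ as soon as more than half of its arguments equal $c$, whatever field elements the others are. Hence the error of a random polynomial can be reduced from $1/2-\Omega(1)$ to $1/n$ at the cost of a factor $O(\log n)$ in its degree.

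\section{Lower Bound}
\subsection{Restrictions on the Algorithms}\label{sec:model}

Fix a field $\F$ and integers $\Delta,M\ge1$. An algorithm has $M$ machines and a shared \emph{board} that holds any finite number of elements of $\F$. It also has a \emph{horizon}, which is the length up to which paths are known. The initial horizon is $h_0=2$.

\begin{framed}
\noindent\textbf{Round $r$ of a degree-$\Delta$ algorithm, with $h=h_{r-1}$}
\begin{enumerate}\setlength{\itemsep}{2pt}
\item \emph{Summarize.} The value $x_P$ is posted on the board for every path $P$ of length at most $h$. Each machine has a family $\cP$ of paths of length $h$ and an arbitrary function $F$ from subsets of $\cP$ to vectors of a fixed length over $\F$. It receives the set $\{P\in\cP:P\subseteq G\}$ and posts the value of $F$ on this set, called its \emph{summary}. The run fails if the set has more than $sh$ members.
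\item \emph{Route.} The algorithm posts any number of new entries. Each is a polynomial of degree at most $\Delta$ in the entries present at the start of this step. They include a vector $q_{r,m}\in\F^n$ for each machine $m$. The run fails unless $q_{r,m}$ is the indicator vector of a set $U_{r,m}$ of at most $sh$ vertices.
\item \emph{Merge.} Machine $m$ assembles the components of $G[U_{r,m}]$. Let $\ell_r$ be the largest number of vertices in a component on any machine. The new horizon $h_r$ is the least power of two greater than $h+2\ell_r$.
\end{enumerate}
\end{framed}

The families, functions and polynomials of round $r$ may depend on $h_0,\dots,h_{r-1}$. The answer is a designated entry posted in the last Route step. A failed run counts as incorrect. If the horizon reaches $n/2$, the run stops and counts as correct, since $G$ contains a path of length $n/2$ exactly when it is connected.

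The bound $sh$ lets a machine hold $s$ paths at unit cost each. A machine that wants shorter paths can ask for the windows that contain them. Note the two limits of the model. A summary cannot be passed to another arbitrary function, and a Merge step affects later rounds only through the horizon. Section~\ref{sec:circuits} treats algorithms that read the outcome of every merge.

The following proposition is proved in the appendix.

\begin{proposition}\label{prop:im}
Consider a deterministic algorithm that obeys restrictions 1--3 of \cite{IM} and sends at most $s$ paths to each machine. Over any field there is a degree-$1$ algorithm that never fails and in which, until it stops, $U_{r,m}$ is the set of vertices that the given algorithm sends to machine $m$ in round $r$.
\end{proposition}

\subsection{Analysis}

We use the parameters
\[
b=\lfloor n^{\eps/10}\rfloor,\qquad w=b^4,\qquad k^*=\lfloor\sqrt b\rfloor,\qquad
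t=\Big\lceil\tfrac{25}{\eps}(3+\log_nM)\Big\rceil,\qquad \eta=n^{-\eps t/25}.
\]
They satisfy
\begin{equation}\label{eq:eta}
(2/\sqrt b)^t\le\eta\le 1/(n^3M).
\end{equation}
Let $K=30t^2\Delta$ and $H_r=2K^r$. A horizon sequence is \emph{tame} if $h_r\le H_r$ for each of its terms. Horizons are increasing powers of two, so at most $n$ sequences, of all lengths together, stay below $n/2$. Our main lemma is the following.

\begin{lemma}\label{lem:main}
Consider a deterministic degree-$\Delta$ algorithm with $R\ge1$ rounds, where $H_R\le k^*$. On a random instance of either type, oriented or not, the sequence of horizons that it produces is tame with probability at least $1-4/n$.
\end{lemma}

Together with Proposition~\ref{prop:im}, this already implies the theorem of \cite{IM}.

\subsubsection{Pointer Chasing Lemma}

We first describe a distribution of permutations. Identify $[w]$ with $[b^3]\times\Z_b$, and call the sets $\{g\}\times\Z_b$ \emph{blocks}. A \emph{wiring} is a sequence $\omega_1,\dots,\omega_k$ of permutations of $[w]$. There is one \emph{switch} $(i,g)$ for each layer $i\in[k]$ and block $g$. A \emph{setting} $z$ gives each switch a value $z_{i,g}\in\Z_b$.

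A wiring and a setting define permutations $\pi_1,\dots,\pi_k$, where $\pi_i$ first applies $\omega_i$ and then rotates each block $g$ by $z_{i,g}$. Each entry of the matrix of $\pi_i$ depends on at most one switch. For any sequence of $k$ permutations we write $\Pi_i=\pi_i\circ\dots\circ\pi_1$ and $\Pi=\Pi_k$, with $\Pi_0$ the identity. Superscripts distinguish several sequences.

\begin{lemma}[Pointer Chasing Lemma]\label{lem:pc}
For every $1\le k\le k^*$ there is a wiring with the following property. Let $z^1,\dots,z^\tau$ be independent uniform settings. For $j\in[\tau]$ and $v\in[w]$, let $g_{j,v}$ be a polynomial over $\F$ of degree less than $k$ in the entries of all $\tau k$ permutation matrices. Then
\[
\Pr\big[\,g_{j,v}=[\Pi^j(1)=v]\text{ for all $j$ and $v$}\,\big]\le(2/\sqrt b)^\tau .
\]
\end{lemma}

\begin{proof}
A \emph{route} is a sequence $u_0=1,u_1,\dots,u_k$ in which each $u_i$ lies in the block of $\omega_i(u_{i-1})$. In layer $i$ it \emph{uses} the switch of that block. It is the route followed under $z$ exactly when each of its $k$ switches has one particular value. Thus $f_v(z)=[\Pi(1)=v]$ is a sum, over the routes that end at $v$, of products of $k$ indicators.

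Let $y$ be a setting and let $\gamma$ be the route followed under $y$. Call $y$ \emph{good} if
\begin{itemize}\setlength{\itemsep}{0pt}
\item[(i)] every switch used by $\gamma$ is nonzero in $y$, and
\item[(ii)] every other route with the same endpoint uses a switch that is nonzero in $y$ and is not used by $\gamma$.
\end{itemize}
Otherwise call $y$ \emph{bad}.

\smallskip\noindent\emph{For some wiring, few settings are bad.}
Choose the $\omega_i$ and $y$ uniformly and independently. The switch used by $\gamma$ in layer $i$ is determined independently of the values of $y$ in that layer. So (i) fails with probability at most $k/b$.

For (ii), condition on $\gamma=(u_i)$ and on the values $\omega_i(u_{i-1})$. This fixes one value of each $\omega_i$ and one switch in each layer. Subject to this, the permutations and the remaining switches are uniform and independent. Suppose that a route $(u'_i)$ violates (ii). Let $i$ be the first index with $u'_i\ne u_i$. Let $j>i$ be the first later index at which the two routes use the same switch. It exists because $u'_k=u_k$. Then:
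\begin{itemize}\setlength{\itemsep}{0pt}
\item $u'_i$ is another element of the block of $u_i$;
\item in each layer strictly between $i$ and $j$, the route uses a zero switch that $\gamma$ does not use;
\item $\omega_j(u'_{j-1})$ lies in the block of $u_j$.
\end{itemize}
We bound the expected number of such sequences $u'_i,\dots,u'_{j-1}$ by exposing the layers in order. There are fewer than $b$ choices for $u'_i$. In an intermediate layer, a partial sequence meets a suitable switch with probability at most $1/b$, and then has $b$ continuations. So the expected number does not increase. Since $u'_{j-1}\ne u_{j-1}$, the last condition holds with probability $(b-1)/(w-1)\le b/w$. Summing over $i$ and $j$ gives
\[
\Pr[y\text{ is bad}]\le k/b+k^2b^2/w\le 2/\sqrt b .
\]
Fix a wiring for which at most this fraction of the settings is bad.

\smallskip\noindent\emph{Counting dimensions.}
Now let $y=(y^1,\dots,y^\tau)$ and $z=(z^1,\dots,z^\tau)$ be tuples of settings. Let $|y|$ be the number of nonzero switches of $y$, and put
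\[
\mu_y(z)=\prod_{e:\,y_e\ne0}[z_e=y_e].
\]
Since $[z_e=0]=1-\sum_{c\ne0}[z_e=c]$, every function of at most $d$ switches lies in the span $V_d$ of the $\mu_y$ with $|y|\le d$. In particular $g_{j,v}\in V_{k-1}$, and the $\mu_y$ together span all functions of $z$.

Let $A$ be the set of tuples $z$ on which all the $g_{j,v}$ are correct. Suppose that $y^j$ is good for some $j$, and that its route $\gamma$ ends at $v$. Obtain $y'$ from $y$ by setting the switches of $\gamma$ in copy $j$ to zero. By (i), $|y'|=|y|-k$. Expand $\mu_{y'}(z)f_v(z^j)$ as a sum over routes. The route $\gamma$ contributes $\mu_y$. By (ii), every other route shares a switch with $\mu_{y'}$, so its term depends on at most $|y|-1$ switches. Hence
\[
\mu_{y'}(z)f_v(z^j)-\mu_y(z)\in V_{|y|-1}.
\]
On $A$ we have $\mu_{y'}(z)f_v(z^j)=\mu_{y'}(z)g_{j,v}(z)$, and the right side also lies in $V_{|y|-1}$. So $\mu_y$ agrees on $A$ with a member of $V_{|y|-1}$.

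By induction on $|y|$, the space of all functions from $A$ to $\F$ is spanned by those $\mu_y$ for which every $y^j$ is bad. This space has dimension $|A|$. So $|A|$ is at most the number of $\tau$-tuples of bad settings.
\end{proof}

\subsubsection{Constructing the Random Lower Bound Instances}

A \emph{gadget} is a sequence of disjoint layers of positions, all of the same size, with a perfect matching between each two consecutive layers. Its \emph{width} is the size of a layer and its \emph{length} is the number of matchings.

\begin{definition}
A \emph{layered family} is a family of instances $G_\pi$ on the positions, indexed by tuples $\pi$ of permutations, with the following properties. Each $G_\pi$ consists of a fixed set of edges and of vertex-disjoint gadgets on fixed layers. The gadgets have at most $3b^5$ edges in total. Each entry of the adjacency matrix of $G_\pi$ is a constant or an entry of one of the permutation matrices.
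\end{definition}

By a polynomial in $\pi$ we mean a polynomial in the entries of these matrices. For each fixed $\pi$, the graph $\lambda(G_\pi)$ is a random instance of its type. We need two layered families.

\medskip\noindent\textbf{The planted family.}
Suppose that $k,t\le k^*$. Choose $tw$ vertex-disjoint \emph{segments} of $G_0$, each with $2k+1$ consecutive positions. Index them by $(j,u)\in[t]\times[w]$. Name the positions of segment $(j,u)$ in cyclic order as $(j,i,u)$ for $0\le i\le2k$, so that its center is $(j,k,u)$.

Given permutations $\pi^j_i$ of $[w]$ for $j\in[t]$ and $i\in[k]$, define a permutation of the positions by
\[
\theta_\pi(j,i,u)=\big(j,\;i,\;\Pi^j_{\min(i,\,2k-i)}(u)\big),
\]
with all other positions fixed. Let $G_\pi=\theta_\pi(G_0)$. The ends of the segments are fixed, so only the edges within segments change. For each $j$ they form a gadget whose matchings are $\pi^j_1,\dots,\pi^j_k,(\pi^j_k)^{-1},\dots,(\pi^j_1)^{-1}$. There are $2ktw\le2b^5$ such edges, so this is a layered family. The construction applies to oriented instances too.

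\begin{lemma}\label{lem:plant}
Let $1\le k,t\le k^*$, and let $\cE$ be a set of instances of one type, oriented or not. For each $G\in\cE$, let $U(G)$ be a set of at most $sb$ vertices such that $G[U(G)]$ has a component with at least $t(2k+1)$ vertices. Then the segments can be chosen so that, for every $\pi$, with probability at least $\Pr[\cE]/(2n)$ over $\lambda$, the graph $G=\lambda(G_\pi)$ lies in $\cE$ and
\[
[\lambda(j,k,v)\in U(G)]=[\Pi^j(1)=v]\qquad\text{for all $j$ and $v$.}
\]
\end{lemma}

\begin{proof}
The graph $G_0$ has $n$ paths with $t(2k+1)$ positions. So for one of them, say $I$, the event that $\lambda(G_0)\in\cE$ and $\lambda(I)\subseteq U(\lambda(G_0))$ has probability at least $\Pr[\cE]/n$. Cut $I$ into the segments $(1,1),\dots,(t,1)$.

Choose the other segments one at a time, independently of $\lambda$, each uniformly among those disjoint from the earlier ones. At most $tw(4k+1)\le n/2$ centers are ever excluded. Fix $\lambda$ in the event above. The probability that one of the new centers has its label in $U(\lambda(G_0))$ is at most
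\[
tw\cdot 2sb/n\le2b^{5.5}n^{-\eps}\le1/2 .
\]
Hence for some choice of segments, with probability at least $\Pr[\cE]/(2n)$, we have $\lambda(G_0)\in\cE$ and $[\lambda(j,k,u)\in U(\lambda(G_0))]=[u=1]$ for all $j$ and $u$.

Apply this to the uniform labeling $\lambda\circ\theta_\pi$. It maps $G_0$ to $\lambda(G_\pi)$ and $(j,k,u)$ to $\lambda(j,k,\Pi^j(u))$, which gives the claim.
\end{proof}

\noindent\textbf{The decision family.}
The second family turns pointer chasing into the cycle problem. It uses a commutator, as in Barrington's theorem \cite{Bar}, to keep the cycle lengths exact.

\begin{lemma}\label{lem:decide}
Let $a\le w$ and $v\in[a]$. There is a layered family of unoriented instances, indexed by $k^*$ permutations of $[a]$, in which $G_\pi$ is connected if and only if $\Pi(1)=v$. It has one gadget, of width $4a$ and length $4k^*+4$.
\end{lemma}

\begin{proof}
Let the $\pi_i$ act on the first coordinate of $[a]\times[4]$. Let $A$ apply $(1\,2)$ to $\{1\}\times[4]$, and let $B$ apply $(1\,3)(2\,4)$ to $\{v\}\times[4]$. Both fix all other points. The matchings of the gadget are
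\[
A,\ \pi_1,\dots,\pi_{k^*},\ B,\ \pi_{k^*}^{-1},\dots,\pi_1^{-1},
\]
taken twice. Their product is $(B'A)^2$, where $B'$ applies $(1\,3)(2\,4)$ to $\{\Pi^{-1}(v)\}\times[4]$. If $\Pi(1)\ne v$, then $A$ and $B'$ are commuting involutions and the product is the identity. If $\Pi(1)=v$, the product applies $(1\,2)(3\,4)$ to $\{1\}\times[4]$ and fixes everything else.

Take two cycles of length $n/2$. Choose vertex-disjoint segments of length $4k^*+4$ on them, indexed by $[a]\times[4]$, each with a designated left and right end. Put segment $(1,2)$ on the second cycle and all others on the first. Let segments $(1,3)$ and $(1,4)$ point in opposite directions along their cycle. Replace the edges of the segments by the gadget, which has at most $32b^{4.5}\le3b^5$ edges.

If the product is the identity, we again have two cycles of length $n/2$. Otherwise two exchanges take place. Exchanging the right ends of $(1,3)$ and $(1,4)$ reverses an arc of the first cycle, which remains one cycle. Exchanging the right ends of $(1,1)$ and $(1,2)$ then joins the two cycles.
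\end{proof}

\subsubsection{Main Analysis}

We begin by showing that on a layered family a summary behaves like a polynomial of low degree.

\begin{lemma}\label{lem:summary}
Fix a layered family, a horizon $h\le k^*$, and the pair $(\cP,F)$ of one machine. For each labeling $\lambda$ there is a vector $F_\lambda$ of polynomials in $\pi$ of degree at most $3th$ such that the following holds for every $\pi$. With probability at least $1-\eta^3$ over $\lambda$, on the instance $\lambda(G_\pi)$ the machine either receives more than $sh$ paths or posts $F_\lambda(\pi)$.
\end{lemma}

\begin{proof}
Let $E_0$ be the fixed edges. For any set $X$ of possible gadget edges, put
\[
\Phi(X)=F\big(\{P\in\cP:P\subseteq\lambda(E_0\cup X)\}\big).
\]
By M\"obius inversion, $\Phi(X)=\sum_{T\subseteq X}c_T$, where $c_T=\sum_{T'\subseteq T}(-1)^{|T\setminus T'|}\Phi(T')$. Define
\[
F_\lambda(\pi)=\sum_{|T|\le3th}c_T\prod_{e\in T}[e\in G_\pi].
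\]

Fix $\pi$, and let $X$ be the set of gadget edges of $G_\pi$. Call an $h$-window $W$ of $G_\pi$ \emph{selected} if $\lambda(W)\in\cP$. Let $X_0$ consist of the edges of $X$ that lie in selected windows. For $T\subseteq X$ we have $\Phi(T)=\Phi(T\cap X_0)$, so $c_T=0$ unless $T\subseteq X_0$. Therefore $F_\lambda(\pi)=\Phi(X)$ whenever $|X_0|\le3th$.

The windows that meet a given window cover at most $3h$ edges. So if $|X_0|>3th$, a greedy choice gives $t$ vertex-disjoint selected windows that each contain a gadget edge. There are at most $(3b^5h)^t$ candidates for these $t$ windows. Fix one candidate and extend it to a maximal collection of $N$ vertex-disjoint windows. Each window meets at most $3h$ of the $n$ windows, so $N\ge n/(3h)$.

The sequences of labels on these $N$ windows are exchangeable. Given the number of them that are selected, the selected ones thus form a uniform subset. The probability that at most $sh$ are selected and that they include our $t$ windows is at most $(sh/N)^t$. A union bound gives a total of at most
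\[
\big(9b^5h^3s/n\big)^t\le\big(9n^{-0.35\eps}\big)^t\le\eta^3. \qedhere
\]
\end{proof}

Now fix a deterministic algorithm with $H_R\le k^*$, a layered family, and a labeling $\lambda$. Let $\bh=(h_0,\dots,h_{r-1})$ be tame, with $r\le R$. It specifies all operations up to the Route step of round $r$. Replace each $x_P$ by the product of its edge indicators and each summary by its $F_\lambda$. This assigns a polynomial in $\pi$ to every entry posted in these rounds. By induction, these polynomials have degree at most
\[
d_r=3t\Delta H_{r-1}.
\]
Indeed, the entries present before the Route step of round $r$ have degree at most $3tH_{r-1}$, because $\Delta H_{r-2}\le H_{r-1}$.

Call $(\lambda,\pi)$ \emph{faithful} if the conclusion of Lemma~\ref{lem:summary} holds for every machine and every such $\bh$. For each $\pi$, this fails with probability at most $nM\eta^3\le\eta^2$. Suppose that $(\lambda,\pi)$ is faithful and that the run on $\lambda(G_\pi)$ reaches the Route step of round $r$ with horizons $\bh$. Then every entry posted up to and including that step equals the value of its polynomial.

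\begin{proof}[Proof of Lemma~\ref{lem:main}]
Fix a tame sequence $\bh=(h_0,\dots,h_{r-1})$ with $r\le R$, and a machine $m$. Let $k=d_r+1$, so that $k,t\le H_r\le k^*$. Let $\cE$ be the set of instances of the given type on which the horizons begin with $\bh$, round $r$ is completed without failure, and $G[U_{r,m}]$ has a component with at least $t(2k+1)$ vertices.

Apply Lemma~\ref{lem:plant} with $U(G)=U_{r,m}$. For a labeling $\lambda$, let $g_{j,v}$ be the polynomial assigned under $\bh$ to coordinate $\lambda(j,k,v)$ of $q_{r,m}$. It has degree less than $k$. For every $\pi$, with probability at least $\Pr[\cE]/(2n)-\eta^2$ over $\lambda$, we have $g_{j,v}(\pi)=[\Pi^j(1)=v]$ for all $j$ and $v$.

Draw $\pi$ as in Lemma~\ref{lem:pc} with $\tau=t$, and fix the best $\lambda$. By that lemma and \eqref{eq:eta},
\[
\Pr[\cE]/(2n)-\eta^2\le\eta,\qquad\text{so}\qquad\Pr[\cE]\le4n\eta .
\]
There are at most $nM$ pairs $(\bh,m)$. So with probability at least $1-4n^2M\eta\ge1-4/n$, none of these events occurs. In that case, whenever $h_0,\dots,h_{r-1}$ is tame and round $r$ is completed, we have $\ell_r<t(2d_r+3)\le7t^2\Delta H_{r-1}$. Hence
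\[
h_r\le2(h_{r-1}+2\ell_r)\le30t^2\Delta H_{r-1}=H_r. \qedhere
\]
\end{proof}

It remains to show that a tame run cannot find the answer. The horizons themselves carry information about the instance, so we compute them by polynomials too.

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:main}]
Let $D=b^{1/10}$. Suppose that an $R$-round algorithm solves the problem and that $H_R\le D$. Then $R\le\log_2 n$, every $d_r$ is at most $D$, and $\log M\le t\log n\le D\log n$. Fix $v\in[w]$ and take the family of Lemma~\ref{lem:decide} with $a=w$. Draw a deterministic algorithm and a labeling at random, and assign polynomials to the entries as above.

Let $\bh=(h_0,\dots,h_{r-1})$ be tame and let $1\le\ell\le D$. In a run with these horizons, $[\ell_r\ge\ell]$ is the OR of the products $x_P\prod_{u\in P}q_{r,m}(u)$, over all machines $m$ and all paths $P$ with $\ell$ vertices. There are at most $Mn^D$ products, each of degree at most $2D^2$ in $\pi$. Apply Fact~\ref{fact:or} with error $1/n$ to obtain a random polynomial $Y_{\bh,\ell}$ of degree $O(D^3\log^2n)$. Put $Y_{\bh,0}=1$.

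For a power of two $h$ with $2h_{r-1}\le h\le H_r$, the next horizon equals $h$ exactly when $h/2\le h_{r-1}+2\ell_r<h$. Accordingly, define
\[
\chi_{(\bh,h)}=Y_{\bh,\,(h/2-h_{r-1})/2}-Y_{\bh,\,(h-h_{r-1})/2}
\]
and
\[
Q_v=\sum_{\text{tame }(h_0,\dots,h_{R-1})}\mathrm{ans}_{(h_0,\dots,h_{R-1})}\prod_{r=1}^{R-1}\chi_{(h_0,\dots,h_r)},
\]
where $\mathrm{ans}$ is the polynomial assigned to the answer. The degree of $Q_v$ is $O(D^3\log^3n)$.

Fix $\pi$. With probability at least $1/2+\beta-4/n-\eta^2-RD/n$, the run on $\lambda(G_\pi)$ is correct and tame, $(\lambda,\pi)$ is faithful, and $Y_{\bh,\ell}$ is correct for every $\ell$ and every prefix $\bh$ of the true horizon sequence. A tame run does not stop early, so the term of the true sequence equals the correct answer. Every other term has a zero factor at the first place where its sequence departs from the true one. Thus $Q_v(\pi)=[\Pi(1)=v]$.

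Reduce the error to $1/n$ by majority. The degree becomes $O(b^{0.3}\log^4n)$, which is less than $k^*$. For every $\pi$, the $w$ resulting polynomials are all correct with probability at least $1/2$. Draw $\pi$ as in Lemma~\ref{lem:pc}, with $k=k^*$ and $\tau=1$, and fix the best polynomials. This gives $1/2\le2/\sqrt b$, a contradiction.

Hence $2K^R>b^{1/10}$. Since $\log K=O\big(\log(\Delta(2+\log_nM))\big)$, the lower bound follows.
\end{proof}

The matching upper bound is proved in the appendix.

\section{Lower Bounds for Circuit Routing}\label{sec:circuits}
\subsection{Restrictions on the Algorithms}

A \emph{circuit-routed algorithm} has $M=n^{O(1)}$ machines and a shared memory, which initially holds the adjacency matrix of $G$. Round $r$ has two steps.
\begin{enumerate}\setlength{\itemsep}{2pt}
\item A \emph{routing circuit} reads the shared memory and appends its output, which includes the indicator vectors of sets $U_{r,m}$. The run fails unless each $U_{r,m}$ is the union of at most $s$ paths, each of which is a vertex, an edge of $G$, or a subpath of a component formed in an earlier round.
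\item Machine $m$ forms the components of $G[U_{r,m}]$. For each vertex $v$ it appends a \emph{report} of $n^{O(1)}$ bits. This is an arbitrary function of $r$, $m$, $v$ and the component that contains $v$. It is zero if $v\notin U_{r,m}$.
\end{enumerate}
The answer is an output of the last routing circuit, and a failed run is incorrect. We define $\ell_r$ as before. The reports \emph{only list the merged paths} if the report for $v$ states, for all $u$ and $j$, whether $G[U_{r,m}]$ has a path of length $j$ from $v$ to $u$.

\subsection{Analysis}

In both lower bounds we may assume that $R\le\log_2 n$.

\begin{proof}[Proof of Corollary~\ref{cor:ac}]
We simulate the algorithm over $\F_p$, keeping the shared memory on the board. Each path sent in round $r$ has at most $h_{r-1}$ vertices, so $|U_{r,m}|\le sh_{r-1}$. The Route step of round $r+1$ computes the reports of round $r$ and the outputs of the next routing circuit, as follows.

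If the simulation has not stopped, then $\ell_r+1\le h_r<n/2$. So each component is the interior of a unique path of $G$ whose two ends lie outside $U_{r,m}$, and this path has length at most $h_r$. A bit of the report for $v$ therefore equals $\sum_Px_PA_P$. The sum is over the paths $P$ of length at most $h_r$ whose interior contains $v$ and would make this bit $1$. The term $A_P$ is the conjunction stating that the interior of $P$ lies in $U_{r,m}$ and its ends do not.

Replace each $A_P$, and each AND and OR gate, by a polynomial from Fact~\ref{fact:or} with error $n^{-C}$. On a given instance at most $n^2$ of the $x_P$ are nonzero, so only polynomially many replacements matter. For a large constant $C$ they are all correct with probability $1-o(1)$. The remaining gates are exact polynomials of polylogarithmic degree. The circuits have constant depth, so we obtain an algorithm of degree $\Delta=(\log n)^{O(1)}$, and Theorem~\ref{thm:main} applies.

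If $\LL\subseteq\NC$, then the cycle problem has polynomial-size fan-in two circuits of depth $O(\log n)$. A layer of arbitrary gates of fan-in $\log_2n$ evaluates $\lfloor\log_2\log_2n\rfloor$ levels of such a circuit. So $O(\log n/\log\log n)$ rounds would suffice.
\end{proof}

For Theorem~\ref{thm:nc} we use the planted family in the other direction. A routing that assembles long paths yields a shallow circuit for multiplying permutations, and this circuit is then used to simulate the next merge.

\begin{proof}[Proof of Theorem~\ref{thm:nc}]
If $\LL$ has circuits of depth $o(\log^2n)$, the routing circuits can evaluate $\log n$ levels in each round, which gives $o(\log n)$ rounds.

For the converse, we show that an $R$-round algorithm gives a circuit of depth $O(R\log n)$ that multiplies $k^*$ permutations of $[k^*]$. This suffices, because $k^*=n^{\Omega(1)}$ and multiplying $N$ permutations of $[N]$ is complete for $\LL$ under first-order projections \cite{IL}; see also \cite{CM}.

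Note that $t=O(1)$. Let $\dep(k)$ be the least depth of a circuit that multiplies $k$ permutation matrices of order $w$. It is nondecreasing, and
\begin{equation}\label{eq:dep}
\dep(6tk)\le\dep(k)+O(\log n).
\end{equation}

\smallskip\noindent\emph{Truncating the run.}
We define numbers $2=L_0\le L_1\le\dots\le L_R$. Call a run \emph{$r$-short} if it completes $r$ rounds without failure and $\ell_i\le L_i$ for all $1\le i\le r$. Let $L_r$ be the least $L\ge L_{r-1}$ with the following property: on a random instance of either type, the probability that the run is $(r-1)$-short, completes round $r$, and has $\ell_r>L$ is at most $1/n$.

The \emph{truncated run} ignores failures, and in round $i$ it sets the report bits for lengths $j>L_i$ to zero. If the true run is $(r-1)$-short, the two runs agree up to and including the routing circuit of round $r$.

\smallskip\noindent\emph{Simulating the truncated run.}
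Suppose that $L_{r-1}<k^*$. Fix a deterministic algorithm, a labeling, and a layered family whose gadgets have width at most $w$ and length more than $L_{r-1}$. We claim that the truncated run, up to and including the routing circuit of round $r$, can be computed from $\pi$ in depth
\begin{equation}\label{eq:sim}
\max_{0\le i<r}\big\{\dep(L_i)+O((r-i)\log n)\big\}.
\end{equation}

Each of the two edges at a position can be named independently of $\pi$: it is a fixed edge, or it leads to the next or the previous layer of a gadget. Consider the walk that starts with a named edge and takes $j\le L_i$ steps along the cycle. It cannot cross a whole gadget. So it consists of a stretch in a gadget, a stretch of fixed edges, and a second stretch in a gadget, any of which may be empty. Whether a stretch in a gadget joins two given positions is an entry of a product of at most $L_i$ permutation matrices. An OR over the polynomially many ways to split the walk therefore finds its endpoint in depth $\dep(L_i)+O(\log n)$.

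A report bit of round $i$ says that one of the two walks from $v$ reaches $u$ in $j$ steps without leaving $U_{i,m}$. Given the endpoints of all walks and the set $U_{i,m}$, this takes depth $O(\log n)$. So does the next routing circuit. This proves \eqref{eq:sim}.

\smallskip\noindent\emph{Long paths give shallow circuits.}
We show by induction, for a large constant $C$, that
\begin{equation}\label{eq:ind}
\dep(\min(L_r,k^*))\le C(r+1)\log n .
\end{equation}
This is clear if $r=0$ or $L_{r-1}\ge k^*$. Otherwise let $L=\min(L_r,k^*)$ and $k=\lfloor L/(3t)\rfloor$. If $k<L_{r-1}$, then $L\le3tL_{r-1}$ and \eqref{eq:dep} suffices.

So let $k\ge L_{r-1}$. Then $L_r>L_{r-1}$ and $L_r\ge t(2k+1)$. By the minimality of $L_r$, we can fix a type, a deterministic algorithm and a machine $m$ for which the following event $\cE$ has probability at least $1/(nM)$. The run is $(r-1)$-short, it completes round $r$, and $G[U_{r,m}]$ has a component with at least $t(2k+1)$ vertices. On $\cE$ we have $|U_{r,m}|\le sL_{r-1}\le sb$, so Lemma~\ref{lem:plant} applies.

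Let $q$ be the routing vector for machine $m$ in round $r$ of the truncated run on $\lambda(G_\pi)$. Its \emph{row} $j$ is the vector $(q(\lambda(j,k,v)))_{v\in[w]}$. Call this row \emph{right} if it is the unit vector at $\Pi^j(1)$. Let $\phi_{j,u}$ be the probability over $\lambda$ that rows $1,\dots,j-1$ are right and row $j$ is the unit vector at $\Pi^j(u)$. Passing to the labeling $\lambda\circ\theta_\pi$ shows that $\phi_{j,u}$ does not depend on $\pi$.

Put $\phi_j=\phi_{j,1}$ and $\phi_0=1$. Then $\sum_u\phi_{j,u}\le\phi_{j-1}$, and $\phi_t\ge1/(2n^2M)\ge\eta$ by Lemma~\ref{lem:plant}. So some $j$ satisfies
\[
\phi_j\ge n^{-\eps/25}\phi_{j-1}\ge2\phi_{j-1}/(w-1).
\]

Given $\pi_1,\dots,\pi_k$ and $v$, we run the following test. Draw $\lambda$, and draw a uniform permutation $\sigma$ of $[w]$ that fixes $1$. Place $\pi_1\circ\sigma,\pi_2,\dots,\pi_k$ in gadget $j$, and identities in the other gadgets. Accept if rows $1,\dots,j-1$ are the unit vector at $1$ and row $j$ is the unit vector at $v$.

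If $\Pi(1)=v$, the test accepts with probability $\phi_j$. Otherwise $\sigma^{-1}(\Pi^{-1}(v))$ is uniform in $[w]\setminus\{1\}$, and the test accepts with probability at most $\phi_{j-1}/(w-1)\le\phi_j/2$. Run $O(n/\phi_j)=n^{O(1)}$ independent tests and compare the fraction that accept with $3\phi_j/4$. By the Chernoff bound the error is less than $2^{-n}$. There are at most $w\,(w!)^k<2^n$ inputs, so one fixed choice of the randomness works for all of them. Other starting points are handled by permuting the input.

Counting takes depth $O(\log n)$. By \eqref{eq:sim} and the induction hypothesis, $\dep(k)\le Cr\log n+O(\log n)$, where the hidden constant does not depend on $C$ or $r$ once $C$ is large. Since $L\le6tk$, inequality \eqref{eq:dep} gives \eqref{eq:ind}.

\smallskip\noindent\emph{Conclusion.}
If $L_R\ge k^*$, then \eqref{eq:ind} gives the required circuit. Otherwise, note that the truncated run is correct with probability at least $1/2+\beta-R/n$ on a random instance of either type. Run it on the family of Lemma~\ref{lem:decide} with $a=k^*$, under a random labeling. By \eqref{eq:sim} and \eqref{eq:ind}, this decides whether $\Pi(1)=v$ in depth $O(R\log n)$ with constant advantage. Take the majority of $O(n)$ independent copies and fix the randomness as before.
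\end{proof}

\appendix
\section{Omitted Proofs}

\begin{proof}[Proof of Proposition~\ref{prop:im}]
The argument is a form of the local invariance observed in \cite{IM}. Call a path together with its history a \emph{record}. Let $U_{r,m}$ be the set of vertices in the records that machine $m$ receives in round $r$. Its merged paths are the components of $G[U_{r,m}]$. Define $\ell_r$ and $h_r$ from these sets. A record received in round $r$ has at most $h_{r-1}$ vertices, so $|U_{r,m}|\le sh_{r-1}$.

Suppose that $G$ produces a horizon $h_{r-1}<n/2$, and that an instance $G'$ contains the $h_{r-1}$-window of $G$ centered at $v$. We claim that in round $r$ each machine receives the same records containing $v$ on $G$ and on $G'$. For $r=1$ this holds because the initial placement of the vertices is fixed.

Assume the claim for $r$, and let $G'$ contain the $h_r$-window at $v$. Since $h_r>h_{r-1}+2\ell_r$, this window contains the $h_{r-1}$-window at every vertex within distance $\ell_r$ of $v$. So the records received in round $r$ that contain such a vertex are the same on both instances. In particular, the same machines receive $v$. On $G$, the path containing $v$ on such a machine has at most $\ell_r$ vertices. Together with its two outer neighbors, it lies within distance $\ell_r$ of $v$. On $G'$ the machine therefore builds the same path from the same records, and by restriction 3 sends it to the same machines. This proves the claim.

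Among instances with given horizons $h_0,\dots,h_{r-1}$, the bit $[v\in U_{r,m}]$ is thus a function of the $h_{r-1}$-window centered at $v$. Exactly one such window is present in $G$, so this bit is a sum of variables $x_P$.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:main}]
We give two algorithms. For the first, let $T$ be the matrix indexed by ordered pairs of distinct vertices with $T_{(u,v),(v,v')}=x_{uvv'}$ for $v'\ne u$, and with zeros elsewhere. It moves each directed edge of $G$ one step along its cycle. In round $r$, post $T^j$ for all $j\le\min(\Delta^r,n)$. Each entry has degree at most $\Delta$ in entries already on the board. Once $T^{n/2}$ is posted, the answer is the quadratic polynomial
\[
1-\sum_{u<u'}x_{u1u'}\,(T^{n/2})_{(1,u),(1,u)} .
\]
This takes $O(1+\log n/\log\Delta)$ rounds.

For the second, suppose that $j=\min(\lfloor\log_nM\rfloor,\lfloor s/2\rfloor)$ is at least $2$. Assign a machine to each $j$-tuple of vertices. At horizon $h$, send it every vertex whose $h$-window contains a member of the tuple. This rule is linear in the $x_P$ and sends at most $j(h+1)\le sh$ vertices. Some machine obtains a component with at least $\min(jh,n/2)$ vertices. So the horizon reaches $n/2$ in $O(1+\log n/\log j)$ rounds.

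The faster of the two algorithms gives the stated bound.
\end{proof}

\end{document}
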